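\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\naf}{\mathtt{not}\,}
\newcommand{\derives}{\leftarrow}
\newcommand{\val}{\mathrm{val}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\pr}[1]{\mathtt{#1}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\coNP}{\mathrm{coNP}}
\spnewtheorem{fact}{Fact}{\bfseries}{\itshape}

\begin{document}
\pagestyle{plain}

\title{Super-Consistency Has No Effective Syntax for\\ Bounded-Width Normal Programs\\ or for Guarded Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Dynamic Magic Sets are correct for super-consistent answer set programs, which have an answer set whatever facts are added to them. We ask whether this semantic condition can be replaced by a syntactic one without loss. Is there a recursively enumerable class of super-consistent programs that contains a brave- and cautious-equivalent version of every super-consistent program?

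We prove three negative answers, none of which needs a complexity assumption. First, no such class of normal programs of bounded width covers the normal super-consistent programs, not even those of one fixed width. Here width bounds the arity of derived predicates and the number of body atoms needed to cover the variables of a rule. Second, no such class of guarded or monadic programs, even disjunctive ones, covers the guarded monadic super-consistent programs. Both results allow any number of auxiliary predicates. Third, under uniform equivalence no such class exists at all.

For unrestricted rewritings that preserve only query answers, the question remains open. For normal programs we show that it is equivalent to the existence of a complete disjoint coNP pair. Hence the width bound cannot be removed without proving $\NP\neq\coNP$.
\end{abstract}

\section{Introduction}

In Answer Set Programming (ASP), a rule unrelated to a query can change the answer by eliminating answer sets. This is the main obstacle to goal-directed evaluation. Alviano and Faber \cite{af} identified a condition that removes it. They call a program \emph{super-consistent} if it remains consistent under every addition of facts, and they prove that Dynamic Magic Sets (DMS) preserve both the brave and the cautious answers of such programs.

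A system that relies on this theorem must know that its input is super-consistent. Some syntactic conditions suffice, such as stratification or, for normal programs, the absence of odd cycles \cite{dung,py}. An exact test is hard. For propositional programs it is $\Pi_2^P$-complete in the normal case and $\Pi_3^P$-complete in general \cite{afw}. For programs with variables, the related problem of whether a fixpoint exists on every database is undecidable \cite{py}.

Hardness of recognition does not tell us whether anything is lost by using a syntactic condition. A class may be undecidable and still have an \emph{effective syntax} \cite{gurevich,st}, that is, a recursively enumerable (r.e.) subclass containing an equivalent of each member. The programs with a total well-founded model are an example, because every program can be rewritten into such a program \cite{fkl}. An effective syntax for super-consistency would be a language in which DMS is always safe and nothing super-consistent is out of reach.

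We show that no such language exists, under restrictions that still allow a program to be rewritten completely and with new predicates. The contributions are as follows.

\begin{itemize}
\item There is a constant $c$ such that, for every $k$, every r.e.\ class of normal super-consistent programs of width at most $k$ misses some normal super-consistent program of width at most $c$, up to query equivalence (Theorem~\ref{th:width}). Every program has a finite width, so these classes exhaust the normal programs.

\item Every r.e.\ class of \emph{pair-guarded} super-consistent programs misses some guarded monadic super-consistent program, up to query equivalence (Theorem~\ref{th:guarded}). Pair-guarded programs include all guarded and all monadic programs and may have any width. The result holds both for disjunctive and for normal programs.

\item Every r.e.\ class of super-consistent programs, of whatever form, misses some super-consistent program up to uniform equivalence (Theorem~\ref{th:uniform}). In particular super-consistency is undecidable, which corrects a remark in \cite{af}.

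\item With no restriction on the rewriting, the normal super-consistent programs have an effective syntax up to query equivalence if and only if there is a complete disjoint coNP pair (Theorem~\ref{th:general}). Pudl\'ak \cite{pudlak} conjectures that there is none. We do not settle this conjecture. Theorem~\ref{th:width} proves its bounded-width form.
\end{itemize}

\paragraph{Organization.} Section~\ref{sec:prelim} fixes the terminology and gives a way of building super-consistent programs. Bounded width is treated in Section~\ref{sec:width}, and guarded programs and uniform equivalence in Section~\ref{sec:guarded}. Section~\ref{sec:general} deals with the unrestricted case. Section~\ref{sec:conclusion} concludes and discusses related work.

\section{Preliminaries}\label{sec:prelim}

We first set up the language and then state the problem.

\subsection{ASP Syntax and Semantics}

Terms are variables or constants, and there are no built-in predicates. The predicates are divided once and for all into \emph{EDB} and \emph{IDB} predicates. A \emph{program} is a finite set of rules
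\[
a_1\vee\dots\vee a_n\derives b_1,\dots,b_j,\ \naf b_{j+1},\dots,\naf b_m \qquad (n\geq 1)
\]
whose head atoms have IDB predicates. Rules are safe: each variable occurs in a positive body atom. A program is \emph{normal} if $n=1$ in all its rules. A \emph{set of facts} is a finite set of ground atoms over arbitrary predicates. It is a \emph{database} if all its predicates are EDB.

Let $M$ be a set of ground atoms. The \emph{reduct} of a program w.r.t.\ $M$ consists of the ground instances that have no negated atom in $M$, with their negative literals erased. The set $M$ is an \emph{answer set} if it is a minimal model of the reduct.

\begin{definition}[Width and guards]
Let $k\geq 1$. A program has \emph{width at most $k$} if its IDB predicates have arity at most $k$ and each rule has at most $k$ positive body atoms that together contain all its variables. A program is
\begin{itemize}
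\item \emph{monadic} if its IDB predicates have arity at most one;
\item \emph{guarded} if each non-ground rule has a positive body atom containing all its variables;
\item \emph{pair-guarded} if any two variables of a head atom occur together in a positive body atom of the same rule.
\end{itemize}
\end{definition}

Width one means guarded and monadic. Guarded programs and monadic programs are both pair-guarded. Width does not limit the number of predicates, the length of rules, or the arity of EDB predicates. The running example of \cite{af} has width two.

\subsection{Super-Consistent Programs and Effective Syntax}

A program $P$ is \emph{super-consistent} if $P\cup F$ has an answer set for every set of facts $F$ \cite{af}.

We fix a nullary IDB predicate $\pr q$ as the query. Any ground query can be reduced to it by one rule. The \emph{value} of an answer set is $1$ if it contains $\pr q$ and $0$ otherwise. Let $\val(P,F)\subseteq\{0,1\}$ be the set of values of the answer sets of $P\cup F$. Thus $\pr q$ is a brave consequence iff $1\in\val(P,F)$, and a cautious consequence iff $0\notin\val(P,F)$.

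\begin{definition}[Effective syntax]
Programs $P$ and $P'$ are \emph{query-equivalent} if $\val(P',F)=\val(P,F)$ for all databases $F$. The program $P'$ is \emph{sound for} $P$ if $\val(P',F)\subseteq\val(P,F)$ for all databases $F$. An \emph{effective syntax} for a class of programs is an r.e.\ subclass that contains a query-equivalent program for each member of the class.
\end{definition}

Query equivalence is the conjunction of brave and cautious equivalence, which is what \cite{af} proves for DMS. Theorems~\ref{th:width} and~\ref{th:guarded} exclude even soundness.

A program is \emph{layered} if it is the union of a sequence of layers with two properties. First, the head predicates of a layer do not occur in earlier layers. Second, each layer either negates none of its own head predicates or is a \emph{guess}
\[
p(\bar X)\derives B,\ \naf p'(\bar X).\qquad p'(\bar X)\derives B,\ \naf p(\bar X).
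\]
where $p$ and $p'$ do not occur in $B$. By the splitting theorem \cite{lt}, answer sets can be built layer by layer. Each layer has an answer set over any facts, so layered programs are super-consistent.

Let $\Pi$ be a layered program with a nullary predicate $\pr{ok}$, and let $\pr s$ and $\pr w$ be new. We obtain $\Pi^+$ by inserting $\pr s$ into every rule body and adding
\[
\pr s\derives\naf\pr w.\qquad \pr w\derives\pr s,\ \naf\pr{ok}.\qquad \pr s\derives p(\bar X).
\]
The last rule is added for every IDB predicate $p$ of $\Pi$. This adapts a device from the propositional reductions of \cite{afw}. It preserves normality and width.

\begin{lemma}\label{lem:hub}
For every database $F$, $\val(\Pi^+,F)$ is the set of values of those answer sets of $\Pi\cup F$ that contain $\pr{ok}$. If this set is nonempty for every database, then $\Pi^+$ is super-consistent.
\end{lemma}
\begin{proof}
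Let $M$ be an answer set of $\Pi^+\cup F$. If $\pr w\in M$, then $F$ is a smaller model of the reduct. So $\pr w\notin M$, the reduct contains the fact $\pr s$, and $\pr{ok}\in M$. Hence the answer sets of $\Pi^+\cup F$ are the sets $M'\cup\{\pr s\}$, where $M'$ is an answer set of $\Pi\cup F$ containing $\pr{ok}$.

Now let $F$ be any set of facts. Suppose it contains $\pr s$ or an atom over an IDB predicate of $\Pi$. Then $\pr s$ holds in every model of every reduct. Take any answer set of $\Pi\cup F$, add $\pr s$, and add $\pr w$ if $\pr{ok}$ is false. The result is an answer set of $\Pi^+\cup F$. If $F$ contains no such atom but contains $\pr w$, then $F$ is itself an answer set. In the remaining case $F$ is a database, apart from facts over predicates foreign to $\Pi^+$.
\hfill$\Box$
\end{proof}

\begin{example}
Let the database describe a binary relation $f$ on a finite set. Let $\Pi$ guess two elements. It derives $\pr{ok}$ if one of them has no image, or they are distinct and have a common image, or $f$ is onto. Then $\Pi^+$ has an odd cycle, and it is super-consistent by the pigeonhole principle.
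\hfill$\Box$
\end{example}

\section{Normal Programs of Bounded Width}\label{sec:width}

Throughout this section $k$ is fixed and $[m]=\{0,\dots,m-1\}$.

We would like to build a program that is consistent because it can find an error in any proposed rewriting of itself. There are two difficulties. The rewriting has larger width, so its errors are too long for our program to guess. Moreover, it reports only one bit, so an error in it need not be easy to verify. Sections~\ref{sec:sparse} and~\ref{sec:short} make errors short, and Section~\ref{sec:code} makes them verifiable.

We use the tableau encoding of computations \cite{fagin} in two forms.

\begin{fact}\label{fact:fagin}
(a) From a nondeterministic machine $N$ without input and a number $r$ one can compute a relational first-order sentence with the following properties. It has a finite model only if $N$ accepts. It has a model with $m$ elements whenever $m\geq2$ and $N$ accepts within $m^r$ steps.

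(b) There is a constant $c_0$ with the following property. Consider ordered structures with $n\geq2$ elements over any finite binary signature. Every property of such structures that is decidable in nondeterministic time $O(n^4)$ is defined by an existential second-order sentence with at most $c_0$ first-order variables and with relations of arity at most $c_0$.
\end{fact}

In (b), times and tape positions are tuples of a fixed length. The machine and the signature affect only the number of relations and the length of the sentence.

\subsection{Sparse Databases}\label{sec:sparse}

An \emph{item} over $[m]$ is an expression $R(\bar a)$, where $\bar a$ is a tuple over $[m]$ and $R$ is an EDB predicate of arity $|\bar a|+1$ other than $\pr{dom}$ and $\pr{lt}$. A \emph{tagging} of a finite set $U$ of items is a database consisting of
\begin{itemize}
\item the facts $\pr{dom}(a)$ for $a\in[m]$ and $\pr{lt}(a,a')$ for $a<a'$ in $[m]$;
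\item exactly one fact $R(\bar a,\eta)$ for each $R(\bar a)\in U$, where $\eta\in[m]$ is called the \emph{tag} of the item.
\end{itemize}
Conversely, every database $F$ \emph{describes} a structure. Its universe is the extension of $\pr{dom}$, and $R(\bar a)$ holds in it iff $R(\bar a,\eta)\in F$ for some $\eta$.

Tags prevent a program from checking the presence of many items at once.

\begin{lemma}\label{lem:sparse}
From a normal super-consistent program $P$ of width at most $k$ one can compute a number $\mu$ such that, for every $m\geq\mu$ and every finite set $U$ of items over $[m]$, some $b\in\{0,1\}$ has the following property.

For every $U_0\subseteq U$ and every map $d:U\to2^U$, there are a set $Z\subseteq U$ with $|Z|\leq m^{k+1}$ and a tagging $F$ of $U_0\cup Z\cup\bigcup_{u\in Z}d(u)$ such that $b\in\val(P,F)$.
\end{lemma}
\begin{proof}
All implied constants below are computable from $P$ and independent of $U$. Let $w\geq 1$ bound the length of rule bodies, and assume $m\geq 2w$.

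A \emph{derivation} of an answer set $M$ lists one ground rule for each IDB atom of $M$, with that atom as head. The body of each listed rule is true in $M$, and its positive IDB atoms are heads of earlier rules in the list. Since $P$ is normal, every answer set has a derivation. There are $O(m^k)$ ground IDB atoms and $m^{O(1)}$ ground rules. So there are at most $2^s$ derivations, where $s=O(m^k\log m)$.

Every tagging of $U$ has an answer set. Hence some list $\delta$ is a derivation of an answer set for at least a fraction $2^{-s}$ of the taggings of $U$. Call these taggings \emph{good}. Let $I$ be the set of heads of $\delta$, so that $I\cup F^*$ is an answer set for every good $F^*$. Let $b$ be the common value of these answer sets.

Given $U_0$ and $d$, we \emph{freeze} the tags of some items. The \emph{density} is the fraction of good taggings among the taggings of $U$ that agree with the frozen tags. By averaging, any set of items can be frozen without lowering the density. Initially let $Z$ consist of the items whose facts occur positively in $\delta$, and freeze $U_0$, $Z$ and all $d(u)$ with $u\in Z$ in this way.

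Let $F$ be the current tagging of the frozen items. The density is positive, so $F$ is contained in a good tagging. Therefore all bodies in $\delta$ are true in $I\cup F$. If $I\cup F$ is a model of $P$, it is thus an answer set of $P\cup F$, and we stop.

Otherwise some ground rule has a true body and a false head in $I\cup F$. For every good $F^*\supseteq F$, the set $I\cup F^*$ satisfies this rule, although the head remains false and the positive body remains true. So $F^*$ contains one of the at most $w$ negated EDB atoms of the rule. One of these atoms therefore belongs to at least a fraction $1/w$ of the good taggings that extend $F$. It is not in $F$, so it gives a tag to an unfrozen item $u$. Exactly a fraction $1/m$ of all taggings extending $F$ use this tag. Freezing $u$ with this tag multiplies the density by at least $m/w\geq2$. We add $u$ to $Z$, freeze the remaining items of $d(u)$ without lowering the density, and repeat.

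The density cannot exceed one, so there are at most $s$ repetitions. At the end $|Z|=O(m^k\log m)$, which is at most $m^{k+1}$ for large $m$.
\hfill$\Box$
\end{proof}

\subsection{Short Refutations}\label{sec:short}

The next lemma turns an accepting computation of length $m^r$ into a proof of unsoundness of length $m^K$. The point is that $K$ does not depend on $r$.

\begin{lemma}\label{lem:short}
There is an integer $K\geq3$, depending only on $k$, for which the following holds. From a nondeterministic machine $N$ without input and a number $r$ one can compute a normal program $E(N,r)$ of width at most two that is super-consistent if $N$ does not accept. From $N$, $r$ and a normal super-consistent program $P$ of width at most $k$ one can compute a number $\mu$ and a deterministic one-tape machine $\tau$ such that:
\begin{enumerate}
\item[(a)] $\tau$ halts within $|z|^K$ steps on every binary string $z$ with $|z|\geq\mu$;
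\item[(b)] if $P$ is sound for $E(N,r)$, then $\tau$ accepts no string;
\item[(c)] if $m\geq\mu$ and $N$ accepts within $m^r$ steps, then $\tau$ accepts a string of each length $\ell\geq m^K$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take the sentence of Fact~\ref{fact:fagin}(a) and introduce a relation symbol for each subformula. Without changing the sizes of its models, this brings it into the form
$\forall\bar x\,\beta(\bar x)$, with $\bar x=x_1,\dots,x_v$.
Here $\beta$ is a Boolean combination of \emph{components}: equalities, relational atoms, and relational atoms preceded by one existential quantifier.

Add two $v$-ary symbols $A$ and $B$. A structure can have two types of \emph{violations}.
\begin{description}
\item[Type 0:] a tuple $\bar x$ such that $A(\bar x)$ holds and $B(\bar x)\wedge\beta(\bar x)$ fails.
\item[Type 1:] an element $x$ such that $A(x,\dots,x)$ fails; or tuples $\bar x,\bar x'$ differing in at most one coordinate such that $B(\bar x)$ holds and $A(\bar x')$ fails.
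\end{description}
In a nonempty structure without violations, $A$ spreads from the diagonal to all tuples. Hence $\forall\bar x\,\beta$ holds and, if the structure is finite, $N$ accepts.

\emph{The program.} A layered program $\Pi$ guesses $\pr q$ and $2v$ subsets $\pr{sel}_i$ of $\pr{dom}$. It tests whether each subset is a singleton, using $\pr{some}_i\derives\pr{sel}_i(X)$ and
\[
\pr{eq}(X,X)\derives\pr{dom}(X).\qquad
\pr{two}\derives\pr{sel}_i(X),\ \pr{sel}_i(Y),\ \naf\pr{eq}(X,Y).
\]
The singletons stand for $\bar x$ and $\bar x'$. Each component, each equality and each required $A$- or $B$-atom is evaluated into a nullary predicate by a guarded rule. For instance, $\exists y\,R(x_1,x_2,y)$ is evaluated by
\[
\pr{t}\derives R(X_1,X_2,Y,T),\ \pr{sel}_1(X_1),\ \pr{sel}_2(X_2),\ \pr{dom}(Y).
\]
Propositional rules then derive $\pr{ok}$ if $\pr{dom}$ is empty, or if the subsets are singletons and form a violation whose type is the value of $\pr q$. Put $E(N,r)=\Pi^+$. By Lemma~\ref{lem:hub}, if $F$ describes a nonempty structure, then $\val(E(N,r),F)$ is the set of types of its violations. By the same lemma, $E(N,r)$ is super-consistent if $N$ does not accept.

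\emph{The machine.} The machine $\tau$ reads its input as a padded code of a pair $(F,M)$. It accepts iff $F$ is a tagging with nonempty universe, $M$ is an answer set of $P\cup F$, and $F$ has no violation whose type is the value of $M$. This gives (b).

A ground rule whose positive body lies in $M$ is determined by a rule of $P$ and at most $k$ atoms of $M$. So the answer set test takes time $O(|z|^{O(k)})$. Violations can be excluded by running through the $\pr{dom}$-, $A$- and $B$-facts of $F$, in polynomial time with an absolute exponent. The data $N$, $r$ and $P$ affect only the constant factors, and these are computable. This gives (a) for a suitable $K\geq k+3$.

For (c), take a model of $\forall\bar x\,\beta$ on $[m]$ and make $A$ and $B$ true everywhere. Let $U$ be the set of its true relational atoms, viewed as items. Let $b$ be given by Lemma~\ref{lem:sparse}.

If $b=0$, let $U_0=\emptyset$. Let $d(A(\bar a))$ consist of $B(\bar a)$ and one witnessing item for each true relational component of $\beta(\bar a)$, and let $d$ be empty elsewhere. In the tagging $F$ given by the lemma, every $A$-item $A(\bar a)$ lies in $Z$. The components of $\beta(\bar a)$ keep their truth values, since the witnesses of the true ones are retained and no item outside $U$ is present. So there is no violation of type~0.

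If $b=1$, let $U_0$ consist of the items $A(a,\dots,a)$. Let $d(B(\bar a))$ consist of all $A(\bar a')$ with $\bar a'$ differing from $\bar a$ in at most one coordinate, and let $d$ be empty elsewhere. Every $B$-item of $F$ lies in $Z$, so there is no violation of type~1.

In both cases $P\cup F$ has an answer set $M$ of value $b$ with $O(m^{k+2})$ atoms. Above a computable threshold for $m$, the pair $(F,M)$ has a code of length at most $m^{k+3}$.
\hfill$\Box$
\end{proof}

\subsection{Recovering Strings from Sparse Relations}\label{sec:code}

We need a code for which a small set of tuples contains few codewords, and these can be listed efficiently. The following is a variant of Parvaresh--Vardy codes \cite{pv}, and its proof follows Guruswami, Umans and Vadhan \cite{guv}.

Let $t=2k+4$, and let $\ell(n)$ be the largest number of the form $2\cdot3^a$ that is at most $n^{1/K}$.

\begin{lemma}\label{lem:code}
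For all large $n$, each $z\in\{0,1\}^{\ell(n)}$ can be assigned a set $\Gamma_n(z)\subseteq[n]^{t+1}$ such that:
\begin{enumerate}
\item[(a)] $\Gamma_n(z)$ consists of one tuple for each first coordinate $1,\dots,n-1$, and is computable in time $O(n^2)$;
\item[(b)] given $S\subseteq[n]^{t+1}$ with $|S|\leq n^{k+1}$, all $z$ with $\Gamma_n(z)\subseteq S$ can be listed in deterministic time polynomial in $n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Identify binary strings, and numbers written in binary, with polynomials in $\mathbb F_2[Y]$. Write $\ell=\ell(n)$ and $g=\lceil\sqrt n\,\rceil$. For $\ell=2\cdot3^a$, the polynomial $H=Y^\ell+Y^{\ell/2}+1$ is irreducible over $\mathbb F_2$. Put $z_i=z^{g^{i-1}}\bmod H$ for $1\leq i\leq t$, and
\[
\Gamma_n(z)=\{(y,\ z_1\bmod y,\ \dots,\ z_t\bmod y)\mid 1\leq y<n\}.
\]
Part (a) follows from $\ell\leq n^{1/3}$.

For (b), we find a nonzero $R\in\mathbb F_2[X_1,\dots,X_t]$, of degree less than $g$ in each variable, such that $R(a_1,\dots,a_t)\equiv0\pmod y$ for all $(y,a_1,\dots,a_t)\in S$ with $y\neq0$. These conditions form at most $n^{k+1}\log_2n$ homogeneous linear equations in $g^t\geq n^{k+2}$ unknowns. Gaussian elimination therefore yields $R$.

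Suppose $\Gamma_n(z)\subseteq S$. Then $R(z_1,\dots,z_t)\in\mathbb F_2[Y]$ is divisible by every nonzero polynomial of degree at most $\nu=\lfloor\log_2n\rfloor-1$. So it is divisible by $Y^{2^\nu}-Y$, which is a product of distinct irreducible polynomials of degree at most $\nu$. But $2^\nu>n/4$, whereas $R(z_1,\dots,z_t)$ has degree at most $tg\ell<n/4$. Hence $R(z_1,\dots,z_t)=0$.

It follows that $z$, as an element of the field $\mathbb F_2[Y]/(H)$, is a root of
$R(X,X^g,\dots,X^{g^{t-1}})$.
This polynomial has degree less than $g^t$, and it is nonzero because base-$g$ expansions are unique. In characteristic two, its roots can be computed deterministically in time polynomial in its degree and in $\ell$ \cite{berlekamp}. It remains to test each root.
\hfill$\Box$
\end{proof}

\subsection{Diagonalization}

We now build a program $G$ that is consistent because certain short refutations exist. A sound rewriting of $G$, together with a sound rewriting of a second program, will imply that they do not exist.

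\begin{theorem}\label{th:width}
There is a constant $c$ with the following property. For every $k$ and every r.e.\ class $\C$ of normal super-consistent programs of width at most $k$, there is a normal super-consistent program of width at most $c$ for which no member of $\C$ is sound.

In particular, for every $k\geq c$, the normal super-consistent programs of width at most $k$ have no effective syntax.
\end{theorem}
\begin{proof}
Let $c=\max(c_0,2)$. We may assume that $\C$ is nonempty and is listed by a computable sequence $P_0,P_1,\dots$ A number $n$ \emph{codes} $(i,j)$ if $i$ and $j$ are the exponents of $2$ and $3$ in $n$. Put $m(n)=\lfloor\ell(n)^{1/K}\rfloor$. Fix $n_0\geq2$ such that, for all $n\geq n_0$, Lemma~\ref{lem:code} applies and $n\leq m(n)^{2K^2}$.

The construction depends on a deterministic machine $e$, which is chosen in step~(3). Call $n$ \emph{active} if $n\geq n_0$ and $e$, run on the pair coded by $n$, halts within $n$ steps with an output $(\tau,\mu)$ such that $m(n)\geq\mu$. A \emph{witness} for an active $n$ is a string of length $\ell(n)$ that $\tau$ accepts within $n$ steps.

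\smallskip\noindent
\textbf{(1) The program $G$.} The databases of $G$ describe structures with two $(t+1)$-ary relations $C_0$ and $C_1$. Suppose that $\pr{lt}$ linearly orders $\pr{dom}$ and that the size $n$ of $\pr{dom}$ is active. Identifying $\pr{dom}$ with $[n]$, we want
\begin{equation}\label{eq:G}
b\in\val(G,F)\iff C_{1-b}\neq[n]^{t+1}\ \text{ or }\ \Gamma_n(z)\subseteq C_b\text{ for some witness }z.
\end{equation}
For all other databases we want $\val(G,F)=\{0,1\}$.

Consider the following property of an ordered structure of size $n$ with binary relations $W_1,\dots,W_t$. Either $n$ is inactive and all $W_i$ are empty, or $n$ is active and there is a witness $z$ such that
\[
W_i=\{(y,a_i)\mid(y,a_1,\dots,a_t)\in\Gamma_n(z)\}\qquad(1\leq i\leq t).
\]
This property is decidable in nondeterministic time $O(n^4)$, so Fact~\ref{fact:fagin}(b) applies. A layered normal program guesses $\pr q$, the $W_i$ and the quantified relations. It evaluates the first-order part with one predicate for each subformula, by rules with at most $c_0$ variables. For $b\in\{0,1\}$ it also has the guarded rules
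\[
\begin{array}{l}
\pr{hit}_b(Y)\derives C_b(Y,X_1,\dots,X_t,T),\ W_1(Y,X_1),\dots,W_t(Y,X_t).\\
\pr{miss}_b\derives W_1(Y,X),\ \naf\pr{hit}_b(Y).
\end{array}
\]
Finally, it selects a tuple by $t+1$ singleton predicates, as in Lemma~\ref{lem:short}. When $\pr q$ has value $b$, it derives $\pr{ok}$ in each of these cases:
\begin{itemize}
\item $\pr{dom}$ has fewer than two elements or is not linearly ordered by $\pr{lt}$;
\item a tuple is selected and is not in $C_{1-b}$;
\item the first-order part is true and $\pr{miss}_b$ is false.
\end{itemize}
The first case can be tested within width two. Lemma~\ref{lem:hub} now yields a normal program $G$ of width at most $c$ with the required values. If every active $n$ has a witness, then $\val(G,F)$ is never empty by~\eqref{eq:G}, and $G$ is super-consistent.

\smallskip\noindent
\textbf{(2) The machines $N_i$.} The machine $N_i$ guesses an active $n$, a bit $b$, a set $M$, and a tagging $F$ over $[n]$ of all $C_{1-b}$-items and at most $n^{k+1}$ of the $C_b$-items. It checks that $M$ is an answer set of $P_i\cup F$ with value $b$. Using Lemma~\ref{lem:code}, it lists all $z$ with $\Gamma_n(z)\subseteq C_b$, and it accepts if none of them is a witness.

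By~\eqref{eq:G}, if $N_i$ accepts then $P_i$ is not sound for $G$. An accepting run that guesses $n$ takes at most $n^{r_i}$ steps, where $r_i$ is computable from $e$ and $i$. Put $E_i=E(N_i,2K^2r_i)$.

\smallskip\noindent
\textbf{(3) The choice of $e$.} Given $e$, $i$ and $j$, let $\tau_{ij}$ be the machine of Lemma~\ref{lem:short} for $N_i$, $2K^2r_i$ and $P_j$. Let $\mu_{ij}$ be the larger of the threshold of that lemma and the threshold of Lemma~\ref{lem:sparse} for $P_i$. The map $(e,i,j)\mapsto(\tau_{ij},\mu_{ij})$ is total and computable. By the recursion theorem we can choose $e$ so that it outputs $(\tau_{ij},\mu_{ij})$ on every input $(i,j)$. For each pair, all sufficiently large numbers coding it are then active.

\smallskip\noindent
\textbf{(4) Every active $n$ has a witness.} Suppose that $n$ is active, codes $(i,j)$, and has no witness. Apply Lemma~\ref{lem:sparse} to $P_i$ and the set of all $C_0$- and $C_1$-items over $[n]$, obtaining $b$. Let $U_0$ be the set of $C_{1-b}$-items, and let $d$ be empty. The lemma supplies a tagging and an answer set of the form that $N_i$ guesses. As there is no witness at all, $N_i$ accepts within $n^{r_i}\leq m(n)^{2K^2r_i}$ steps.

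Since $\ell(n)\geq m(n)^K$, Lemma~\ref{lem:short}(c) shows that $\tau_{ij}$ accepts a string of length $\ell(n)$. By Lemma~\ref{lem:short}(a) it does so within $\ell(n)^K\leq n$ steps. This string is a witness, a contradiction. Hence $G$ is super-consistent.

\smallskip\noindent
\textbf{(5) The missing program.} If no member of $\C$ is sound for $G$, we are done. Otherwise let $P_i$ be sound for $G$. Then $N_i$ does not accept, so $E_i$ is super-consistent. Let $j$ be arbitrary. Some active $n$ codes $(i,j)$, and it has a witness by step~(4). So $\tau_{ij}$ accepts a string, and $P_j$ is not sound for $E_i$ by Lemma~\ref{lem:short}(b). Thus $E_i$ is the required program.
\hfill$\Box$
\end{proof}

The members of width at most $k$ of an r.e.\ class again form an r.e.\ class. So if the normal super-consistent programs have an effective syntax, it needs programs of unbounded width just to express those of width at most $c$.

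\section{Guarded Programs}\label{sec:guarded}

For pair-guarded programs a different argument applies, which covers disjunction and needs no bound on width. It has two \emph{levels}: $h=1$ for normal programs and $h=2$ for disjunctive ones.

\subsection{Checking Computations}

Let $T$ be a deterministic machine with a single one-way infinite tape, started on blank tape. Write a configuration as $\triangleright\,c_1\cdots c_L\,\triangleleft$, with the state attached to the scanned symbol. Its \emph{row} is the sequence of its $L$ triples of consecutive symbols, called \emph{tiles}. We use the word row also when $c_1\cdots c_L$ is an arbitrary string of such symbols. A tile $a'$ \emph{fits below} a tile $a$ if it has the same border symbols and its middle symbol is the one that a step of $T$ produces from $a$. A head that moves onto a border disappears.

A sequence of rows is \emph{framed} if the first row is an initial configuration and the last contains a halting state. This is a regular condition. Suppose that in a framed sequence the $j$-th tile of each row fits below the $j$-th tile of the preceding row whenever both exist. Then the borders force all rows to have equal length, and $T$ halts.

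For $m\geq1$, let $L(m)=2^m$ at level 1 and $L(m)=2^m\cdot2^{2^m}$ at level 2. A \emph{picture of order $m$} is a framed sequence of rows of length $L(m)$. For $b\in\{0,1\}$, it is \emph{$b$-correct} if row $i+1$ fits tile by tile below row $i$ for all $i\equiv b\pmod2$. If $T$ halts within $L(m)$ tape cells, its computation gives a picture that is both 0-correct and 1-correct.

A cell in column $j\in[L(m)]$ has the $m$-bit \emph{address} $j\bmod2^m$. At level 2, the cells of a row that share the number $\lfloor j/2^m\rfloor$ form a \emph{block}. The \emph{digit} of a cell is the bit of this number indexed by its address.

The database $D(\pi)$ of a picture $\pi$ has constants $x_1,\dots,x_n$ for the cells in reading order, and $m$ further constants called \emph{registers}. These are chosen outside the program under consideration. Its facts are:
\begin{itemize}
\item $\pr{reg}(i)$ for each register $i$, and $\pr{start}(x_1)$ and $\pr{end}(x_n)$;
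\item $\pr{cell}(x)$ and $\pr{tile}_a(x)$ for each cell $x$ with tile $a$, and $\pr{left}(x)$ if $x$ begins a row;
\item $\pr{bit}_d(x,i)$ if bit $i$ of the address of $x$ is $d$, and at level 2, $\pr{dig}_d(x)$ if $x$ has digit $d$;
\item $\pr{next}(x,y)$ for consecutive cells, together with $\pr{right}(x,y)$ if they lie in one row, $\pr{blk}(x,y)$ if they lie in one block, and $\pr{down}_b(x,y)$ if $x$ ends a row whose number is $b$ modulo $2$.
\end{itemize}

\begin{lemma}\label{lem:source}
For each $T$ and each level there is a program $P_T$ of width one, normal at level 1, such that:
\begin{enumerate}
\item[(a)] for every picture $\pi$, $\val(P_T,D(\pi))=\{b\mid\pi\text{ is not $b$-correct}\}$;
\item[(b)] if $T$ does not halt, then $P_T$ is super-consistent.
\end{enumerate}
\end{lemma}
\begin{proof}
We first define a module that tests a unary predicate $S$. In its rules, $d$ ranges over $\{0,1\}$. At both levels it contains
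\[
\pr{has}_d(I)\derives S(X),\ \pr{bit}_d(X,I).\qquad
\pr{clash}\derives\pr{has}_0(I),\ \pr{has}_1(I).
\]
At level 1 it ends with $\pr{col}\derives\naf\pr{clash}$. At level 2 it continues instead with
\[
\begin{array}{ll}
\pr{near}(X)\derives S(X). & \pr{near}(Y)\derives\pr{near}(X),\pr{blk}(X,Y).\\
\pr v_0(I)\vee\pr v_1(I)\derives\pr{reg}(I). & \pr{near}(X)\derives\pr{near}(Y),\pr{blk}(X,Y).\\
\pr v_d(I)\derives\pr{reg}(I),\pr{sat}. & \pr{off}(X)\derives\pr{bit}_d(X,I),\pr v_{1-d}(I).\\
\pr{pass}_d(X)\derives\pr{off}(X). & \pr{pass}_d(X)\derives\pr{cell}(X),\naf\pr{near}(X).\\
\pr{pass}_d(X)\derives\pr{dig}_d(X). & \pr{run}_d(X)\derives\pr{start}(X),\pr{pass}_d(X).\\
\pr{sat}\derives\pr{run}_d(X),\pr{end}(X).\quad & \pr{run}_d(Y)\derives\pr{run}_d(X),\pr{next}(X,Y),\pr{pass}_d(Y).\\
\pr{col}\derives\pr{sat},\naf\pr{clash}. &
\end{array}
\]
This is the usual saturation technique \cite{egm}. If every choice of one value per register derives $\pr{sat}$, then every model contains $\pr{sat}$. Otherwise a choice that does not derive it yields a model properly contained in every model with $\pr{sat}$. So, on any database $F$ and for any $S$, all answer sets of the module agree on $\pr{col}$. Let $\mathcal K_F$ be the family of sets $S$ for which $\pr{col}$ is true.

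On $D(\pi)$, $\pr{clash}$ is false iff the cells of $S$ have the same address. At level 2, $\pr{sat}$ is true iff cells with equal addresses in the blocks meeting $S$ have equal digits, that is, iff these blocks have the same number. At both levels, a set of cells is therefore in $\mathcal K_{D(\pi)}$ iff it is contained in one column.

The layered program $\Pi$ guesses $\pr q$ and a subset $S$ of $\pr{cell}$. It applies copies of the module to three sets: the set $S_1$ of cells satisfying $\pr{left}$, the set $S$, and the set $\mathrm{shift}(S)$ of cells reached from $S$ by one $\pr{right}$ edge. It also computes the following nullary predicates.
\begin{itemize}
\item $\pr{framed}$: some walk through cells, from $\pr{start}$ to $\pr{end}$, spells a framed sequence of rows. It uses $\pr{right}$ edges within rows and $\pr{down}_0$ or $\pr{down}_1$ edges between rows, and each row begins in $S_1$.
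\item $\pr{mis}_b$: some walk consisting of $\pr{right}$ edges and one $\pr{down}_b$ edge leads from a cell of $S$ with a tile $a$ to a cell of $S$ with a tile that does not fit below $a$.
\end{itemize}
These are regular path conditions. They are computed by positive rules of width one, with a unary predicate for each state of a finite automaton. The program derives $\pr{ok}$ in each of these cases:
\begin{enumerate}
\item $\pr{framed}$ is false, or $S_1\notin\mathcal K_F$;
\item $S\in\mathcal K_F$ and $\mathrm{shift}(S)\notin\mathcal K_F$;
\item $S\in\mathcal K_F$ and $\pr{mis}_b$ holds, where $b$ is the value of $\pr q$.
\end{enumerate}
Put $P_T=\Pi^+$. On $D(\pi)$ only the third case can occur, which gives (a).

For (b), suppose that on some database $F$ no answer set of $\Pi$ contains $\pr{ok}$. Then there is a walk spelling a framed sequence of rows. Put $S_{j+1}=\mathrm{shift}(S_j)$. As the first two cases never occur, every $S_j$ is in $\mathcal K_F$. The $j$-th cell of each row of the walk lies in $S_j$. As the third case never occurs, the $j$-th tiles of consecutive rows fit, and so $T$ halts. Lemma~\ref{lem:hub} now gives (b).
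\hfill$\Box$
\end{proof}

\subsection{Testing a Rewriting in Small Space}

Fix a pair-guarded program $P$. Registers and constants of $P$ are called \emph{global}. A ground atom is \emph{narrow} if the cells among its arguments lie in $\{x_{i-1},x_i\}$ for some $i$. Its \emph{position} is the largest index of a cell in it, or $1$ if it has none.

A set of narrow atoms is written as a word of length $n$. The $i$-th letter lists the atoms of position $i$, with $x_{i-1}$ and $x_i$ replaced by two fixed symbols. Letters have $m^{O(1)}$ bits. In particular, $D(\pi)$ is such a word.

\begin{lemma}\label{lem:nfa}
For each $m$ and $b$ there is a nondeterministic finite automaton that accepts $D(\pi)$, for a picture $\pi$ of order $m$, iff $b\in\val(P,D(\pi))$. Its states have $m^{O(1)}$ bits if $P$ is normal, and $2^{m^{O(1)}}$ bits in general. Its transitions and its initial and final states can be recognized, uniformly, in space polynomial in this bound.
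\end{lemma}
\begin{proof}
If the positive body of a ground rule is narrow, then any two cells in a head atom are equal or consecutive, so the head atoms are narrow. Hence the narrow atoms of an answer set form a model of the reduct. By minimality, answer sets contain only narrow atoms. The automaton guesses the IDB atoms of such a set $M$ letter by letter and checks the value of $\pr q$.

\emph{Matching rules.} For each rule there is a \emph{matcher}: an automaton with $m^{O(1)}$ states that guesses a ground instance and evaluates its atoms in one word, or in two words read in parallel. It first guesses which variables have global values, and what these are. At position $i$ it guesses which other variables have the value $x_i$. An atom is evaluated at the first position $i$ at which all its variables have values. If one of them was assigned a cell before $x_{i-1}$, the atom is not narrow and hence false. Otherwise its truth value is in the current letter. A state records the global values, the variables already assigned, those assigned in the last step, and the truth values found.

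By the subset construction, a deterministic automaton with states of $m^{O(1)}$ bits checks that $M$ is a model.

\emph{Disjunctive programs.} A deterministic automaton of similar size checks, for two words, that $D(\pi)\subseteq M'\subsetneq M$ and that $M'$ satisfies the reduct w.r.t.\ $M$. We project away $M'$, determinize again, and complement. The result checks minimality, and its states have $2^{m^{O(1)}}$ bits.

\emph{Normal programs.} Here we check instead that every IDB atom of the model $M$ is derivable. Take the disjoint union of the matchers, accepting the instances whose body is true in $M$. A transition \emph{uses} the positive IDB body atoms that it evaluates. It \emph{produces} the head if it evaluates the head and the head is narrow.

Form a Horn formula whose variables are the narrow IDB atoms and symbols $\lambda_{i,s}$ and $\rho_{i,s}$, for $0\leq i\leq n$ and matcher states $s$. Its facts are $\lambda_{0,s}$ for initial $s$ and $\rho_{n,s}$ for final $s$. A transition from $s$ to $s'$ on letter $i$ that uses the atoms $U$ contributes
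\[
\lambda_{i,s'}\derives\lambda_{i-1,s},U.\qquad
\rho_{i-1,s}\derives\rho_{i,s'},U.\qquad
a\derives\lambda_{i-1,s},U,\rho_{i,s'}.
\]
The last clause is present only if the transition produces $a$. The symbols $\lambda$ and $\rho$ describe prefixes and suffixes of runs that use only derivable atoms. So an IDB atom follows from the formula iff it lies in the least model of the reduct.

Thus $M$ is an answer set iff there is a linearly ordered set of variables, containing the IDB atoms of $M$, in which each member is the head of a clause whose body consists of smaller members. The clauses of letter $i$ mention only a \emph{window} of $m^{O(1)}$ variables: the atoms of position $i$ and the symbols with index $i-1$ or $i$. Only consecutive windows overlap.

The automaton guesses the set and its order on each window. It checks agreement on the overlap with the preceding window, and it records which variables of the next overlap still need a clause. Linear orders that agree on the overlaps can be merged, one window at a time, into a single linear order. So this test is correct, and it needs $m^{O(1)}$ bits.

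In all these constructions, transitions are recognized by exhaustive search within the stated space.
\hfill$\Box$
\end{proof}

Checking that a picture is correct at all rows would require remembering a whole row. Checking only every second pair of rows is much cheaper.

\begin{lemma}\label{lem:test}
Given $T$, a level $h$, $m$, $b$ and a pair-guarded program $P$, normal if $h=1$, one can decide whether $b\in\val(P,D(\pi))$ for some $b$-correct picture $\pi$ of order $m$. For fixed $T$, $h$ and $P$, the space used is $o(L(m))$.
\end{lemma}
\begin{proof}
Take the product of the automaton of Lemma~\ref{lem:nfa} with a finite automaton that checks framing. We guess a picture together with an accepting run.

The pairs of rows constrained by $b$-correctness are disjoint. An unpaired row is generated from left to right, and a column counter supplies its addresses and digits. For a pair, we first guess the state in which the second row is entered. We then generate both rows simultaneously, running one copy of the automaton on each and checking that the two current tiles fit. At the end we verify that the first copy has reached the guessed state, and we continue from the state of the second copy.

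This stores a constant number of states and $O(\log L(m))$ further bits. By Savitch's theorem, the deterministic space is $m^{O(1)}$ at level 1 and $2^{m^{O(1)}}$ at level 2. In both cases it is $o(L(m))$.
\hfill$\Box$
\end{proof}

\subsection{Query Equivalence and Uniform Equivalence Results}

\begin{theorem}\label{th:guarded}
For every r.e.\ class $\C$ of pair-guarded super-consistent programs there is a guarded monadic super-consistent program for which no member of $\C$ is sound. It can be chosen normal if all members of $\C$ are normal.

Hence the guarded, the monadic and the pair-guarded super-consistent programs have no effective syntax, with or without disjunction.
\end{theorem}
\begin{proof}
Use level 1 if all members of $\C$ are normal, and level 2 otherwise. Say that $P$ \emph{passes at $m$} if, for both values of $b$, no $b$-correct picture $\pi$ of order $m$ has $b\in\val(P,D(\pi))$.

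By the recursion theorem there is a machine $T$ that first writes its own description, and so knows its own tiles. It then runs stages $m=m_0,m_0+1,\dots$, where $m_0$ is so large that this initial work fits into $L(m_0)$ cells. Stage $m$ is confined to the first $L(m)$ cells. In it, $T$ runs the enumeration of $\C$ for $m$ steps and uses Lemma~\ref{lem:test} to test each program listed. A test that runs out of space is abandoned. If some program is found to pass at $m$, then $T$ halts.

Suppose that $T$ halts in stage $m$ because $P$ passes. The computation of $T$ gives a picture $\pi$ of order $m$ that is both 0-correct and 1-correct. Since $P$ passes, $\val(P,D(\pi))$ is empty. This contradicts the super-consistency of $P$. So $T$ does not halt, and $P_T$ is super-consistent by Lemma~\ref{lem:source}(b).

Suppose that some $P\in\C$ is sound for $P_T$. By Lemma~\ref{lem:source}(a), $P$ passes at every $m$. For large $m$ it is listed in stage $m$, and its test fits into the available space. Then $T$ halts, a contradiction.
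\hfill$\Box$
\end{proof}

Programs $P$ and $P'$ are \emph{uniformly equivalent} if $P\cup F$ and $P'\cup F$ have the same answer sets for every set of facts $F$. This notion admits the same additions as super-consistency. For it, no restriction on $\C$ is needed.

\begin{theorem}\label{th:uniform}
For every r.e.\ class $\C$ of super-consistent programs there is a guarded monadic super-consistent program that is uniformly equivalent to no member of $\C$. It can be chosen normal if all members of $\C$ are normal.
\end{theorem}
\begin{proof}
Call an atom \emph{large} if its arity is at least two. Call $P$ \emph{tame} if, for every set of facts $F$, all large atoms in answer sets of $P\cup F$ belong to $F$. Every program uniformly equivalent to a monadic program is tame.

We claim that $P$ is not tame iff there are a model $M$ of $P$, a large atom $a\in M$, and a rule of the reduct w.r.t.\ $M$ that is violated by $M\setminus\{a\}$. If $P$ is not tame, this follows from the minimality of answer sets. Conversely, such an $M$ is an answer set of $P\cup(M\setminus\{a\})$. The condition persists when $M$ is restricted to the constants of $P$ and of the violated rule. Only boundedly many constants are therefore needed, and tameness is decidable.

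For tame $P$, define a monadic program $P^\circ$ with a new nullary predicate $\pr f$. Move each large head atom into the body, negated. If the head becomes empty, make it $\pr f$. Finally add $\naf\pr f$ to every body. This preserves normality.

If $\pr f\in F$, then $F$ is an answer set of $P^\circ\cup F$. Let $\pr f\notin F$. Every answer set $M$ of $P\cup F$ or of $P^\circ\cup F$ omits $\pr f$ and has the same large atoms as $F$. For such an $M$, the two reducts have the same models between $F$ and $M$. So the two programs have the same answer sets.

Thus $\{P^\circ\mid P\in\C\text{ is tame}\}$ is an r.e.\ class of monadic super-consistent programs. Take the program that Theorem~\ref{th:guarded} gives for this class. If some $P\in\C$ were uniformly equivalent to it, then $P$ would be tame and $P^\circ$ would be sound for it.
\hfill$\Box$
\end{proof}

\begin{corollary}\label{cor:undec}
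(a) Consider any effectively axiomatized theory that proves super-consistency only of super-consistent programs. There is a super-consistent program such that the theory proves super-consistency of no program uniformly equivalent to it.

(b) Super-consistency is not r.e., even for normal programs of width one.
\end{corollary}
\begin{proof}
For (a), apply Theorem~\ref{th:uniform} to the provably super-consistent programs. For (b), an r.e.\ class is its own effective syntax, which Theorem~\ref{th:guarded} excludes.
\hfill$\Box$
\end{proof}

Part (b) contradicts the decidability remark in \cite[Section~2.2]{af} and the complexity bounds conjectured for non-ground programs in \cite{afw}. The remark assumes that one new constant per variable suffices to produce an inconsistency. For $P_T$, however, an inconsistent database must contain a walk spelling a halting computation of $T$. The correctness theorem for DMS does not depend on the remark.

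\section{Unrestricted Programs}\label{sec:general}

We now show what it would take to remove the restrictions from Theorems~\ref{th:width} and~\ref{th:guarded}. We use the standard effective form of the capturing results for $\NP=\Sigma_1^P$ and $\Sigma_2^P$ \cite{fagin,stockmeyer,egm}.

\begin{fact}\label{fact:capture}
Let $h\in\{1,2\}$. From a finite EDB signature, a finite set of at least two named constants and a clocked $\Sigma_h^P$ machine, one can compute a layered program with a nullary predicate $\pr{acc}$, normal if $h=1$, with the following property. On a database $F$, some answer set contains $\pr{acc}$ iff the machine accepts the encoding of $F$ under some ordering of the constants.
\end{fact}

The program guesses the order and the existentially quantified relations of a second-order description of the machine. For $h=2$, it treats the universally quantified relations by saturation.

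It follows that layered programs suffice if only brave answers, or only cautious answers, have to be preserved. One adds $\pr q\derives\pr{acc}$ or $\pr q\derives\naf\pr{acc}$ for a suitable machine. The negative results above thus depend on asking for both.

A pair $(A_0,A_1)$ of disjoint $\Pi_h^P$ sets is \emph{complete} if, for every such pair $(L_0,L_1)$, some polynomial-time function maps $L_0$ into $A_0$ and $L_1$ into $A_1$.

\begin{theorem}\label{th:general}
The normal super-consistent programs have an effective syntax iff there is a complete disjoint coNP pair. The class of all super-consistent programs has an effective syntax iff there is a complete disjoint $\Pi_2^P$ pair.
\end{theorem}
\begin{proof}
Let $h=1$ for normal programs and $h=2$ otherwise. Given two clocked $\Sigma_h^P$ machines, numbered $0$ and $1$, take their programs from Fact~\ref{fact:capture} with disjoint IDB predicates. Guess $\pr q$, and derive $\pr{ok}$ if $\pr q$ has value $b$ and program $b$ derives $\pr{acc}$. Lemma~\ref{lem:hub} gives a program whose values on $F$ are those $b$ for which machine $b$ accepts some encoding of $F$. It is super-consistent if there is always such a $b$.

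Suppose $(A_0,A_1)$ is complete. For a program $P$ and a clocked polynomial-time function $f$, let machine $b$ accept an encoding $x$ of $F$ iff $b\in\val(P,F)$ or $f(x)\notin A_b$. Here the constants of $P$ are named. Let $P_f$ be the resulting program. Since $A_0$ and $A_1$ are disjoint, every $P_f$ is super-consistent, and these programs form an r.e.\ class. If $P$ is super-consistent, the sets $L_b$ of encodings of databases with $b\notin\val(P,F)$ form a disjoint $\Pi_h^P$ pair. Let $f$ reduce it to $(A_0,A_1)$. Then $f(x)\notin A_b$ implies $b\in\val(P,F)$, so $P_f$ is query-equivalent to $P$.

Conversely, let $P_0,P_1,\dots$ enumerate an effective syntax. Let $A_b$ consist of the triples $(j,F,1^u)$ such that $P_j$ and the instantiation of $P_j\cup F$ are computed within $u$ steps and $b\notin\val(P_j,F)$. This is a disjoint $\Pi_h^P$ pair. Let $(L_0,L_1)$ be another one, and represent strings $x$ by databases $F_x$ in the usual way. Let machine $b$ accept unless its input represents a string in $L_b$. The resulting program is super-consistent, so it is query-equivalent to some $P_j$. For a suitable polynomial $p$, the map $x\mapsto(j,F_x,1^{p(|x|)})$ is the required reduction.
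\hfill$\Box$
\end{proof}

If $\NP=\coNP$, then a coNP-complete set and its complement form a complete pair. So Theorem~\ref{th:width} without the bound $k$ would imply $\NP\neq\coNP$.

\section{Conclusion}\label{sec:conclusion}

Super-consistency makes Dynamic Magic Sets applicable, but every effective sufficient criterion for it loses programs. Up to uniform equivalence this holds without restriction. If only brave and cautious answers must be preserved, it holds for normal rewritings of any bounded width and for pair-guarded rewritings. Two cases remain open: disjunctive rewritings of bounded width, and the unrestricted case described by Theorem~\ref{th:general}.

The closest earlier results on programs are those of Papadimitriou and Yannakakis \cite{py} and of Alviano, Faber and Woltran \cite{afw}. Their lower bounds concern the recognition of a given program, and Corollary~\ref{cor:undec}(b) is the analogue for super-consistency of the undecidability theorem in \cite{py}. Theorems~\ref{th:width}--\ref{th:uniform} concern all admissible rewritings of a program. Theorem~\ref{th:general} follows the familiar link between effective presentations and complete problems \cite{gurevich,pudlak}. The conjecture on disjoint coNP pairs is known to hold relative to suitable oracles, see for example \cite{eeg}. Theorem~\ref{th:width} uses no oracle.

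Several ideas in the proofs come from other areas. The self-reference in Theorem~\ref{th:width} descends from the finite G\"odel sentences of Friedman and Pudl\'ak (see \cite{pudlak}) and from diagonalization against proof systems \cite{messner,krajicek}. Lemma~\ref{lem:sparse} is a density increment argument of the kind used in lifting theorems \cite{glmwz}. In Section~\ref{sec:guarded}, splitting a computation into even and odd steps goes back to Hartmanis \cite{hartmanis}. Nested counters and automata size bounds on pictures are used in \cite{mst}, and automata for monadic Datalog in \cite{cgkv}.

\end{document}
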